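# A Short Proof that Optimal Prescriptive Trees Are Asymptotically Exact

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the main guarantee of Jo, Aghaei, Gómez, and Vayanos (2021): with discrete covariates, a prescriptive tree that maximizes the inverse propensity weighting, doubly robust, or direct method objective is, almost surely, optimal in the population once the samples are large enough. We prove all three cases with one short argument. Grouping the observations by covariate value expresses each objective through finitely many sample averages that do not involve the fitted models. The models appear only in a product of two factors, one bounded and the other tending to zero. The strong law of large numbers is the only external result used. The proof requires neither bounded outcomes nor a separate sample for fitting the models.

## 1. Introduction

A prescriptive tree chooses a treatment for an individual by asking a few questions about their characteristics. In medicine and social services, such trees must often be learned from observational records, which show only the outcome of the treatment each person received. The learner therefore maximizes an *estimate* of a tree's performance, and would like to know that enough data will lead to a tree that is truly best.

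Jo et al. (2021) give mixed-integer optimization (MIO) formulations for three such estimates and establish this property for each. These results, their Propositions 1–3, form the main theorem of their paper. Our aim is to derive all three from a single line of algebra.

### 1.1. Problem Statement

An individual has covariates $X\in\mathcal X$, receives a treatment $K\in\mathcal K$, and has potential outcomes $Y(k)$, $k\in\mathcal K$, of which only $Y=Y(K)$ is recorded. As in Jo et al. (2021, Section 3), both $\mathcal X$ and $\mathcal K$ are finite. The data are the first $I$ terms of an i.i.d. sequence $(X_i,K_i,Y_i)$ distributed as $(X,K,Y)$.

Let $\Pi_d$ be the set of policies $\pi:\mathcal X\to\mathcal K$ that a tree of depth at most $d$ can represent. This set is finite. Define

$$
Q(\pi):=\mathbb E[Y(\pi(X))],\qquad v^\star:=\max_{\pi\in\Pi_d}Q(\pi),\qquad \mathcal S^\star:=\operatorname*{argmax}_{\pi\in\Pi_d}Q(\pi).
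$$

The learner maximizes an estimate $Q_{N,I}$ of $Q$, computed from the $I$ observations and from models fitted to a sample of size $N$. Write $\hat v_{N,I}$ for its maximum over $\Pi_d$ and $\hat{\mathcal S}_{N,I}$ for its set of maximizers. We call $Q_{N,I}$ *asymptotically exact* if, with probability one (w.p.1),

$$
\hat v_{N,I}\to v^\star\qquad\text{and}\qquad \hat{\mathcal S}_{N,I}\subseteq\mathcal S^\star\ \text{ for all sufficiently large } N \text{ and } I.
$$

Limits in two indices are taken as $\min(N,I)\to\infty$, with no relation imposed between $N$ and $I$. The threshold for "sufficiently large" may depend on the realization.

### 1.2. Background on Causal Inference

#### 1.2.1. Identification.

Set

$$
p(x):=\mathbb P(X=x),\qquad \mu(k,x):=\mathbb P(K=k\mid X=x),\qquad \nu(k,x):=\mathbb E[Y\mid K=k,X=x].
$$

Covariate values of probability zero do not affect $Q$ and almost surely never appear in the data, so we take $p(x)>0$ for all $x$.

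**Assumption 1.** *For all $k$ and $x$, we have $Y(k)\perp\!\!\!\perp K\mid X$ (conditional exchangeability), $\mu(k,x)>0$ (positivity), and $\mathbb E|Y(k)|<\infty$.*

Under this assumption, $\nu(k,x)=\mathbb E[Y(k)\mid K=k,X=x]=\mathbb E[Y(k)\mid X=x]$. Conditioning on $X$ gives the standardization formula

$$
Q(\pi)=\sum_{x\in\mathcal X}p(x)\,\nu(\pi(x),x). \tag{1}
$$

#### 1.2.2. Three Estimators.

Let $\hat\mu^N$ and $\hat\nu^N$ be fitted models of $\mu$ and $\nu$. The inverse propensity weighting (IPW), direct method (DM), and doubly robust (DR) objectives are

$$
\begin{aligned}
Q^{\rm IPW}_{N,I}(\pi)&:=\frac1I\sum_{i=1}^I\frac{\mathbb 1(K_i=\pi(X_i))}{\hat\mu^N(K_i,X_i)}\,Y_i,\\
Q^{\rm DM}_{N,I}(\pi)&:=\frac1I\sum_{i=1}^I\hat\nu^N(\pi(X_i),X_i),\\
Q^{\rm DR}_{N,I}(\pi)&:=Q^{\rm DM}_{N,I}(\pi)+\frac1I\sum_{i=1}^I\frac{\mathbb 1(K_i=\pi(X_i))}{\hat\mu^N(K_i,X_i)}\big(Y_i-\hat\nu^N(K_i,X_i)\big);
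\end{aligned}
$$

see Horvitz and Thompson (1952), Robins et al. (1994), and Dudík et al. (2011).

### 1.3. Related Works

Our argument draws on policy learning, causal inference, and stochastic programming.

#### 1.3.1. Policy Learning.

The theorem is due to Jo et al. (2021), and theirs is the only earlier proof of it that we know. Our numbering and comparisons refer to the arXiv version; we have not examined the proofs in the later journal version. Their MIO formulations already merge observations with equal covariates in order to speed up computation. We use the same grouping for the analysis.

Athey and Wager (2021) and Zhou et al. (2023) obtain regret bounds for doubly robust policy learning with general covariates. They rely on cross-fitting, complexity bounds for the policy class, and rate conditions on the fitted models, none of which is assumed here.

#### 1.3.2. The Algebra of Double Robustness.

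It is classical that the population bias of DR is a product of two errors, and that IPW and DM are degenerate cases of DR; see Rotnitzky et al. (2021, 2025) and the references there. With discrete covariates, it is also known that all three estimators reduce to the stratified estimator when the models are the sample frequencies and sample means (Hernán and Robins 2020; Zeng et al. 2024, Proposition 1). Hahn and Herren (2022, Section 4.2) compare IPW with stratification in the same spirit.

Zeng et al. explain this equivalence by applying population identities to the empirical distribution, which is the idea closest to ours. Our identity (3) is the product formula for the bias, applied to the empirical distribution with arbitrary fitted models.

#### 1.3.3. Sample Average Approximation.

Passing from convergence of objectives to convergence of optimal values and solutions over a finite set is standard; see Kleywegt et al. (2002, Section 2). We include the few lines that it takes.

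### 1.4. Contributions

The ingredients above are known. Our contribution is the proof assembled from them.

*(a)* We prove the IPW, DR, and DM guarantees together, using one identity and the strong law of large numbers. No intermediate objective, uniform error estimate, or quoted double robustness theorem is needed.

*(b)* The same proof works under weaker hypotheses. Outcomes need only be integrable, the models may be fitted to the data used to learn the tree, and a misspecified model need not converge.

Section 2 states the existing guarantees and reviews their proof. Section 3 presents our approach, and Section 4 concludes. Complete proofs are in the Electronic Companion that follows the references.

## 2. Existing Guarantees

The following statement collects the three results to be proved.

**Proposition 1 (Jo et al. 2021, Propositions 1–3).** *Let Assumption 1 hold, and understand all limits to be pointwise on $\mathcal K\times\mathcal X$.*

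*(a) If $\hat\mu^N\to\mu$ w.p.1, then $Q^{\rm IPW}_{N,I}$ is asymptotically exact.*

*(b) If, w.p.1, $\hat\mu^N$ and $\hat\nu^N$ have finite limits $\hat\mu>0$ and $\hat\nu$, and either $\hat\mu=\mu$ or $\hat\nu=\nu$, then $Q^{\rm DR}_{N,I}$ is asymptotically exact.*

*(c) If $\hat\nu^N\to\nu$ w.p.1, then $Q^{\rm DM}_{N,I}$ is asymptotically exact.*

### 2.1. Hypotheses

The original statements also assume that the models are fitted to an independent sample and, in (a) and (b), that outcomes are bounded. We have dropped both conditions. Positivity is a standing assumption of that paper, and integrability is needed for $\nu$ to be defined and finite.

The condition $\hat\mu>0$ in (b) is implicit in the original, which divides by $\hat\mu$ both in the definitions preceding the proposition and in its proof. It cannot be omitted.

**Example 1.** Take a single covariate value, which we suppress, and two equally likely treatments with $Y(0)=0$ and $Y(1)=1$. For $N\ge2$, let

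$$
\hat\mu^N(0)=N^{-2},\qquad \hat\mu^N(1)=1-N^{-2},\qquad \hat\nu^N(0)=-N^{-1},\qquad \hat\nu^N(1)=1.
$$

Each $\hat\mu^N$ is positive, both models converge, and $\hat\nu=\nu$, but $\hat\mu(0)=0$. Let $f_I$ be the fraction of observations given treatment 0, so that $f_I\to1/2$ w.p.1. The DR objective equals $1$ for treatment 1 and $Nf_I-N^{-1}\to\infty$ for treatment 0. It therefore eventually selects the worse treatment. ∎

### 2.2. Analysis of the Existing Proof

For IPW, Jo et al. introduce an intermediate objective $Q_N$, the population value of the estimator with the fitted model held fixed. They bound $|Q_N-Q|$ using a lower bound on the propensities, uniform continuity of $t\mapsto1/t$, boundedness of the outcomes, and the population IPW identity. They bound $|Q_{N,I}-Q_N|$ by the strong law, and finish by comparing these errors with the gap between the best and second best values.

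For DR, they add three uniform estimates, a lemma on products of uniformly convergent sequences, and the population double robustness property, which they cite. The DM case is left to analogy.

Most of this work arises because the quantities being averaged change with $N$. For the same reason, the threshold on $I$ supplied by the strong law could depend on $N$, and a further argument is needed to choose it uniformly. We avoid both difficulties by taking the models out of the averages before applying the strong law.

## 3. Proposed Approach

### 3.1. A Common Objective

Given real-valued *weights* $w^N(k,x)$ and *baselines* $b^N(k,x)$, possibly random, define

$$
Q_{N,I}(\pi):=\frac1I\sum_{i=1}^I\Big[b^N(\pi(X_i),X_i)+\mathbb 1(K_i=\pi(X_i))\,w^N(K_i,X_i)\big(Y_i-b^N(K_i,X_i)\big)\Big]. \tag{2}
$$

The three estimators correspond to the choices in Table 1.

| Method | $w^N$ | $b^N$ |
|---|---|---|
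| IPW | $1/\hat\mu^N$ | $0$ |
| DR | $1/\hat\mu^N$ | $\hat\nu^N$ |
| DM | $0$ | $\hat\nu^N$ |

*Table 1. The three objectives as instances of (2).*

### 3.2. Joint Analysis of IPW, DR, and DM

Let $p_I(x)$ be the fraction of observations with $X_i=x$. Among these, let $\mu_I(k,x)$ be the fraction with $K_i=k$. Let $\nu_I(k,x)$ be the mean of $Y_i$ over the observations with $X_i=x$ and $K_i=k$. Empty averages are set to zero. None of these quantities depends on $N$.

The observations with $X_i=x$ contribute exactly

$$
p_I\big[b^N+\mu_I\,w^N(\nu_I-b^N)\big]\;=\;p_I\big[\nu_I+(1-\mu_I\,w^N)(b^N-\nu_I)\big] \tag{3}
$$

to (2), where $p_I$ is evaluated at $x$ and every other function at $(\pi(x),x)$. On the right, $p_I\nu_I$ is the sample version of a term of (1). The remaining product vanishes in the limit if either model is correct and the other stays bounded. This gives our main statement.

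**Proposition 2.** *Let Assumption 1 hold. Suppose that w.p.1, for every $(k,x)$, the sequences $w^N(k,x)$ and $b^N(k,x)$ are defined and bounded from some $N$ onward, and*

$$
w^N(k,x)\to 1/\mu(k,x)\qquad\text{or}\qquad b^N(k,x)\to\nu(k,x). \tag{4}
$$

*Then the objective (2) is asymptotically exact.*

Proposition 1 follows by reading off the rows of Table 1.

### 3.3. Extensions

**Reusing the Data.** Proposition 2 allows any dependence between the models and the observations. In particular, one may take $N=I$ and fit the models and the tree to the same sample, as Jo et al. do in their experiments.

**Partly Correct Models.** The alternative that holds in (4) may vary with $(k,x)$. Thus DR can be asymptotically exact when neither model is correct everywhere.

**Other Policy Classes.** The proof never uses the tree structure. It applies unchanged to any fixed nonempty set of maps from $\mathcal X$ to $\mathcal K$.

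## 4. Summary

With finitely many covariate values, the IPW, DR, and DM objectives are explicit functions of the fitted models and of finitely many sample frequencies and means. Identity (3) confines the effect of the models to one product that tends to zero. The strong law of large numbers then yields all three guarantees of Jo et al. (2021), under weaker hypotheses than originally stated.

---

# Electronic Companion

## EC.1. Proofs

We use the strong law of large numbers in its usual form: the sample mean of i.i.d. integrable real random variables converges to their expectation w.p.1.

**Proof of Proposition 2.** Apply the strong law to the finitely many integrable variables

$$
\mathbb 1(X=x),\qquad \mathbb 1(X=x,K=k),\qquad \mathbb 1(X=x,K=k)\,Y.
$$

Their expectations are $p$, $p\mu$, and $p\mu\nu$, and the first two are positive. Taking ratios shows that, w.p.1,

$$
p_I\to p,\qquad \mu_I\to\mu,\qquad \nu_I\to\nu
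$$

at every $(k,x)$. Fix a realization on which these limits and the hypotheses on $w^N$ and $b^N$ hold. The rest of the proof is deterministic.

Fix $\pi$ and $x$, and evaluate $p$ and $p_I$ at $x$ and the other functions at $(\pi(x),x)$. In the sum in (2), each of the $Ip_I$ observations with $X_i=x$ adds $b^N$. The $Ip_I\mu_I$ of them with $K_i=\pi(x)$ also add $w^N(Y_i-b^N)$, and their outcomes sum to $Ip_I\mu_I\nu_I$. After division by $I$, the contribution of $x$ is therefore

$$
p_I\big[b^N+\mu_I\,w^N(\nu_I-b^N)\big]=p_I\big[\nu_I+(1-\mu_I\,w^N)(b^N-\nu_I)\big],
$$

which is (3). Both $1-\mu_Iw^N$ and $b^N-\nu_I$ are bounded for large $N$ and $I$, and by (4) one of them tends to zero. The contribution thus tends to $p\nu$. Summing over $x$ and using (1), we obtain

$$
Q_{N,I}(\pi)\to Q(\pi)\qquad\text{for every }\pi\in\Pi_d.
$$

Since $\Pi_d$ is finite, taking maxima gives $\hat v_{N,I}\to v^\star$. For each of the finitely many $\pi\in\Pi_d\setminus\mathcal S^\star$,

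$$
\hat v_{N,I}-Q_{N,I}(\pi)\;\to\;v^\star-Q(\pi)\;>\;0,
$$

so none of them belongs to $\hat{\mathcal S}_{N,I}$ once $N$ and $I$ are large enough. ∎

**Proof of Proposition 1.** Choose $w^N$ and $b^N$ as in Table 1. In each case, w.p.1, both are defined for large $N$ and have finite limits, so they are bounded from some $N$ onward. The first alternative of (4) holds in case (a), one of the two holds in case (b), and the second holds in case (c). Proposition 2 applies. ∎
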